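\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tth}{\widetilde\theta}

\begin{document}

\title{The Critical Radius of the Side Constraint\\ in High-Dimensional Least Trimmed Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when every local minimum of sparse Least Trimmed Squares is statistically accurate. Yang, Lozano and Aravkin gave such a guarantee inside an $\ell_1$ ball, which they regard as a technical device and omit from their algorithm. We show that the ball is necessary for outliers of unrestricted size: without it, one corrupted response creates local minima with arbitrarily large error. We then determine how large the ball can be. For Gaussian designs with $p\gg n$, $m$ corrupted responses, $t\le n^{1-\gamma}$ trimmed samples and penalty $\lambda$, there is a sharp transition at the radius
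\[
\|\theta^*\|_1+\frac{\lambda n^{3/2}}{\sqrt{8m\log(n/t)\log(p/n)}}.
\]
Below it, all local minimizers are accurate, however large the outliers are. Above it, the worst error exceeds the noise level by a power of $n$, and we find it to leading order. Corruptions chosen after seeing the data change the second term by at most a constant factor. When they affect a fixed fraction of the responses, the order of the radius used by Yang, Lozano and Aravkin cannot be improved.
\end{abstract}

\section{Introduction}

We study sparse linear regression with many more variables $p$ than samples $n$, when some of the responses are grossly corrupted. A standard tool for this problem is sparse Least Trimmed Squares (sparse LTS), introduced by \citet{ACG} as an $\ell_1$-penalized form of the estimator of \citet{Rou}. It fits the Lasso to the $h$ samples that can be fitted best, and its global minimizer has a high breakdown point. The objective is non-convex, however, and the algorithms in use return local minima \citep{ACG,Yag}.

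\citet{YLA} addressed this gap by bounding the error of an arbitrary local minimum. Their result for regression (their Corollary~1) has two restrictions. The penalty $\lambda$ and the error bound grow with the size of the outliers. Also, following \citet{LW}, the parameter is confined to a ball $\|\theta\|_1\le\rho$ with $\rho\lesssim\sqrt{n/\log p}$. The first restriction has to be removed if the corruptions are to be arbitrary. The second is presented as a technicality, and their algorithm takes $\rho$ large enough to be ignored. We ask how far the two restrictions can be relaxed.

Related work does not settle this question. \citet{BJK} analyzed alternating trimming with an $\ell_0$ constraint in place of the penalty. \citet{SWS} bounded the error of fixed points of trimming algorithms under regularity conditions on the design, and \citet{Zuo} gave finite-sample bounds for the penalized LTS estimator. Bad fixed points are known in low dimensions, for a small hand-built data set \citep{PSZ} and for $80\%$ contamination \citep{SBRJ}. To our knowledge, no published result shows that sparse LTS needs the side constraint, or identifies the radius at which the constraint stops working.

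In this paper we show that the restriction on the size of the outliers can be removed, but that the ball then becomes essential. We locate its critical radius, including the leading constant. For $m$ outliers, $h=n-m$, the usual choice of $\lambda$ and $p$ a power of $n$, the ball may extend beyond the true parameter by an amount of order
\[
\frac{\sigma n}{\sqrt{m\log(n/m)}},
\]
where $\sigma$ is the noise level. This exceeds the radius of \citet{YLA} by a factor of about $\sqrt{n/m}$, and it lies far outside the range in which restricted strong convexity is informative. We show instead that an inaccurate local minimum must nearly interpolate the samples it retains. Its shape then follows from the geometry of minimum $\ell_1$-norm interpolation, whose sharp risk was found by \citet{WDY}.

Section~\ref{sec:setup} sets up the problem and treats the unconstrained estimator. Section~\ref{sec:main} states the threshold and its versions for adaptive corruptions. Section~\ref{sec:opt} draws consequences for algorithms. The proofs are in the Appendix.

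\section{A Framework for Local Minima of Sparse LTS}\label{sec:setup}

We observe a design $X\in\R^{n\times p}$ with rows $x_i$, and responses
\[
y=X\theta^*+\xi+\delta,\qquad \|\theta^*\|_0\le k,\qquad \|\delta\|_0\le m .
\]
Here $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\delta$ is the corruption. We trim $t$ samples, where $1\le m\le t$, and keep $h=n-t$. The estimator solves
\begin{equation}\label{eq:lts}
\min_{w,\theta}\ \frac1{2h}\sum_{i=1}^n w_i\big(y_i-\ip{x_i}{\theta}\big)^2+\lambda\|\theta\|_1
\quad\text{subject to}\quad w\in[0,1]^n,\quad \sum_i w_i=h,\quad \|\theta\|_1\le\rho .
\end{equation}
We write $\rho=\|\theta^*\|_1+R$ and call $R\in[0,\infty]$ the \emph{slack}. Minimizing over $w$ leaves the \emph{trimmed objective}, a function of $\theta$ alone.

As in \citet{YLA}, a pair $(\tth,w)$ is a \emph{local minimum} if each component is optimal when the other is held fixed. We distinguish two special kinds.
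\begin{enumerate}
\item It is \emph{binary} if $w\in\{0,1\}^n$. Every local minimizer of the trimmed objective gives a binary local minimum.
\item It is \emph{separated} if it is binary and every trimmed sample has a strictly larger absolute residual than every retained sample. The optimal weights are then constant near $\tth$, so $\tth$ is a local minimizer of the trimmed objective in the usual sense.
\end{enumerate}
All of our examples are separated, and all of our guarantees cover at least the binary local minima.

\paragraph{Motivating Example: One Outlier and No Constraint.}
The need for a constraint does not depend on the trimming level or on the choice of norm.

\begin{proposition}\label{prop:one}
Fix $1\le h<n$, $p\ge h$ and $\lambda>0$. Let the $x_i$ be i.i.d.\ $N(0,\Sigma)$ with $\Sigma\succ0$. In \eqref{eq:lts}, take $\rho=\infty$ and any norm as the regularizer, and let $\delta=(M,0,\dots,0)$. As $M\to\infty$, with probability tending to one, every set of $h$ samples that contains the outlier is the retained set of a separated local minimum. The errors of these local minima tend to infinity.
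\end{proposition}

The reason is that the penalty keeps the residuals of the retained samples bounded, including that of the outlier. The fit pays for this by predicting badly elsewhere, so the excluded clean samples look like the outliers. A finite radius limits the size of the outliers that can be fitted in this way.

\section{Statistical Guarantees and Lower Bounds for Local Minima}\label{sec:main}

We work under the following conditions.
\begin{description}
\item[(C-$X$)] The entries of $X$ are i.i.d.\ $N(0,1)$, and $p\ge n$.
\item[(C-$\lambda$)] $\lambda>0$ and $\lambda\ge80\sigma\sqrt{\log p/n}$.
\item[(C-$p$)] $n\to\infty$, $p/n\to\infty$, $\log p=n^{o(1)}$, and $k\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$.
\item[(C-$t$)] $t\le n^{1-\gamma}$.
\end{description}
Nothing is assumed about the magnitudes of $\theta^*$ or $\delta$, and the constant $80$ is not optimized. The letters $c,C$ denote positive universal constants, and ``w.h.p.''\ means with probability tending to one.

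We call a local minimum \emph{accurate} if
\begin{equation}\label{eq:acc}
\|\tth-\theta^*\|_2\le C_0\Big(\lambda\sqrt k+\sigma\,\frac tn\log\frac{en}t\Big),
\end{equation}
where $C_0$ is the universal constant from Lemma~\ref{lem:basic}. Define
\[
D_\star=\frac{\lambda n}{2\sqrt{m\log(n/t)\log(p/n)}},\qquad
R_\star=\sqrt{\frac n2}\,D_\star=\frac{\lambda n^{3/2}}{\sqrt{8m\log(n/t)\log(p/n)}} .
\]
Under the four conditions, $D_\star$ exceeds both $\sigma$ and the right side of \eqref{eq:acc} by a factor of at least $n^{\gamma/2-o(1)}$. Our main theorem identifies $R_\star$ as the critical slack.

\begin{theorem}\label{thm:sharp}
Assume \textnormal{(C-$X$), (C-$\lambda$), (C-$p$)} and \textnormal{(C-$t$)}, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\delta$ be deterministic and $R\in[0,\infty]$. W.h.p., every binary local minimum is either accurate or satisfies
\[
\|\tth-\theta^*\|_2\ge(1-o(1))D_\star
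\quad\text{and}\quad
\|\tth\|_1-\|\theta^*\|_1=(1+o(1))\sqrt{n/2}\;\|\tth-\theta^*\|_2 .
\]
In particular, if $R\le(1-\eta)R_\star$, then w.h.p.\ every binary local minimum is accurate.
\item[(b)] Let $(1+\eta)R_\star\le R<\infty$, and let $B$ be any fixed set of $m$ samples. There is a deterministic $M$ such that, for $\delta=M\mathbf 1_B$, w.h.p.\ there is a separated local minimum that retains all of $B$ and satisfies
\[
\|\tth\|_1<\rho,\qquad \|\tth-\theta^*\|_2=(1+o(1))\sqrt{2/n}\;R .
\]
\end{enumerate}
\end{theorem}

By part (a), the error in part (b) is the largest possible to leading order. Thus the worst error jumps from at most \eqref{eq:acc} to $D_\star$ at $R=R_\star$, and grows linearly in $R$ afterwards.

\paragraph{Remarks.}
The threshold comes from comparing two residuals. Whatever the responses are, the residual vector of the Lasso has length at most about $\lambda n/\sqrt{2\log(p/n)}$. If it is spread over $m$ retained outliers, each has residual $\lambda n/\sqrt{2m\log(p/n)}$. The $t$ trimmed samples are predicted out of sample, and they can be chosen to have residuals of about $\sqrt{2\log(n/t)}\,\|\tth-\theta^*\|_2$. The two agree when the error equals $D_\star$. The factor $\sqrt{n/2}$ is the ratio of the $\ell_1$ and $\ell_2$ norms of a minimum $\ell_1$-norm interpolant.

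For $t=m$, the contamination term in \eqref{eq:acc} is $\sigma(m/n)\log(en/m)$. Up to logarithms this is the rate that \citet{DT} obtained for the convex Huber estimator. The corresponding term of \citet{YLA} is $\sqrt{m\log p/h}$ times a factor that grows with $\|\delta\|_\infty$. Their statement allows more general designs and noise. Our examples do not contradict it, since we use a larger ball and do not let $\lambda$ depend on $\delta$.

\subsection{Guarantees When Corruptions Are Adaptive}

The example in Theorem~\ref{thm:sharp} adds the same constant to $m$ fixed responses. An adversary who chooses both the locations and the values after seeing $(X,\xi)$ gains at most a constant factor. Fractional weights gain no more.

\begin{theorem}\label{thm:adapt}
Assume \textnormal{(C-$X$), (C-$\lambda$), (C-$p$)} and \textnormal{(C-$t$)}, and let $R\le c\sqrt\gamma\,R_\star$. W.h.p., simultaneously for all $\delta$ with $\|\delta\|_0\le m$, every local minimum is accurate.
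\end{theorem}

\subsection{When a Fixed Fraction of the Responses Is Corrupted}

The room between $R_\star$ and the radius of \citet{YLA} shrinks as $m$ grows. For $m$ proportional to $n$, only a constant factor is left.

\begin{theorem}\label{thm:linear}
Assume \textnormal{(C-$X$)} and \textnormal{(C-$\lambda$)}.
\begin{enumerate}
\item[(a)] Suppose that $t\le cn$, $k\log p\le cn$ and $R\le\lambda n/(40\log p)$. With probability at least $1-C/n$, for all $\delta$ with $\|\delta\|_0\le m$, every local minimum is accurate.
\item[(b)] Assume also \textnormal{(C-$p$)}. Fix $\varepsilon\in(0,1/2)$, let $t=m=\lfloor\varepsilon n\rfloor$, and suppose that
\[
C\varepsilon^{-3/2}\frac{\lambda n}{\log(p/n)}\le R<\infty .
\]
W.h.p., there are a corruption $\delta$ with $\|\delta\|_0\le m$ and a separated local minimum such that $\|\tth\|_1<\rho$ and
$\|\tth-\theta^*\|_2\ge c\,\varepsilon R\sqrt{\log(p/n)/n}$.
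\end{enumerate}
\end{theorem}

Take $\lambda\asymp\sigma\sqrt{\log p/n}$, a small fixed $\varepsilon$, and $p\ge n^a$ with $a>1$. Both parts then concern slacks of order $\sigma\sqrt{n/\log p}$, which is the order in condition (LTS4) of \citet{YLA}. Enlarging the slack by a factor $K\to\infty$ admits local minima with error at least of order $K\sigma$. Part (a) is a restricted eigenvalue argument of a familiar kind, and it is also the first step in the proofs of our other guarantees.

\section{Consequences for Optimization}\label{sec:opt}

The local minima that we construct lie in the interior of the ball, so they are also local minima of the unconstrained problem. They are fixed points of the concentration steps of \citet{ACG} and of the proximal gradient method of \citet{YLA}.

They are also locally attracting. Near a separated local minimum the retained set is constant, and the Lasso on that set has a unique solution almost surely. A concentration step returns this solution at once. Proximal gradient steps of small constant size never move away from it and converge to it. Hence a guarantee for these algorithms with $\rho=\infty$ and arbitrary outliers must use some property of the starting point.

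The bad local minima can be recognized from the output, because they are dense.

\begin{corollary}\label{cor:dense}
In the setting of Theorem~\ref{thm:sharp}(a), for any $R\in[0,\infty]$, w.h.p.\ every binary local minimum with at most $(1-\eta)n/2$ non-zero coefficients is accurate.
\end{corollary}

\section{Concluding Remarks}

We have shown that a side constraint is needed for all local minima of sparse LTS to resist arbitrary response outliers, and we have found the radius at which it fails. Our results concern the worst local minimum, and they make no claim about the one reached from a particular start. The sharp constant for adaptive corruptions remains open. So do the thresholds for correlated designs and for $m\ll t\asymp n$, although Proposition~\ref{prop:one} shows that a constraint is needed in both cases.

\appendix
\section*{Appendix}

We write $\|\cdot\|$ for the Euclidean norm, $X_U$ for the rows of $X$ indexed by $U$, and $\beta_0=\sqrt{2\log p}$. For $d\in\R^p$ let $N(d)=\|\theta^*+d\|_1-\|\theta^*\|_1$. The side constraint on $\theta^*+d$ reads $N(d)\le R$, and sparsity of $\theta^*$ gives
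\begin{equation}\label{eq:N}
\|d\|_1-2\sqrt k\,\|d\|\le N(d)\le\|d\|_1 .
\end{equation}
A deterministic sequence is \emph{negligible} if it is $O(n^{-a})$ for some fixed $a>0$. The symbol $\zeta$ denotes a negligible sequence that may change at each occurrence. Under (C-$p$), multiplying $\zeta$ by a power of $\log p$ leaves it negligible.

Almost surely, for every design $X_H$, every response and every positive penalty, the Lasso solution is unique and has at most $|H|$ non-zero entries \citep{Tib}. By Lagrange duality, uniqueness persists under the side constraint.

\section{Useful Lemmas}

We use the comparison theorem of \citet{Gor} in the following form. Let $v_i\in\R^p$ and $\nu_{ij}\in\R^n$ be unit vectors, and let $c_{ij}\in\R$, all continuous in indices that range over compact sets. For independent standard Gaussian vectors $g\in\R^n$ and $g'\in\R^p$,
\begin{equation}\label{eq:gordon}
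\E\min_i\max_j\big\{\ip{\nu_{ij}}{Xv_i}+c_{ij}\big\}\ \ge\ \E\min_i\max_j\big\{\ip{g}{\nu_{ij}}+\ip{g'}{v_i}+c_{ij}\big\}.
\end{equation}
To check Gordon's hypotheses, add one independent $N(0,1)$ variable to the process on the left. The covariances then differ by $(1-\ip{\nu}{\nu'})(1-\ip{v}{v'})\ge0$, which vanishes for a common index $i$. The min-max on the left is $1$-Lipschitz in $X$, so it falls $x$ below its mean with probability at most $e^{-x^2/2}$.

For $Z\sim N(0,1)$ and $\beta\ge0$, put
\[
S(\beta)^2=p\,\E(|Z|-\beta)_+^2\le pe^{-\beta^2/2},\qquad \omega_u=6\sqrt{u\log(en/u)} .
\]

\begin{lemma}\label{lem:gauss}
Assume \textnormal{(C-$X$)}, and fix an integer $1\le u<n$ and $\beta\ge0$. With probability at least $1-2/n$, for all $|U|\le u$, all $d\in\R^p$ and all unit $\nu\in\R^n$,
\begin{align}
\Big(\|X_Ud\|^2+\big(\sqrt n\|d\|-\|X_{U^c}d\|\big)_+^2\Big)^{1/2}&\le\beta\|d\|_1+\big(S(\beta)+\omega_u\big)\|d\|,\label{eq:G1}\\
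S\big(\|X^\top\nu\|_\infty\big)&\le\sqrt n\,\|\nu_{U^c}\|+C\sqrt{u\log p}.\label{eq:G2}
\end{align}
\end{lemma}

\begin{proof}
By monotonicity we may take $|U|=u$. Let $\Gamma=\|g_U\|+\big|\|g_{U^c}\|-\sqrt n\big|$, so that $\E\Gamma\le2\sqrt u+\sqrt2$. Let $\Psi_\beta=\|(|g'|-\beta)_+\|$. Since $\E\Psi_\beta^2=S(\beta)^2$ and $\Psi_\beta$ is $1$-Lipschitz, we have $S(\beta)-1\le\E\Psi_\beta\le S(\beta)$.

For \eqref{eq:G1}, the minimum over unit $d$ of $\beta\|d\|_1$ minus the left side equals
\[
\min_{d,a,b,e}\ \max_z\ \big\{\ip{-ae+bz}{Xd}-b\sqrt n+\beta\|d\|_1\big\}.
\]
Here $a,b\ge0$ with $a^2+b^2=1$, and $e,z$ are unit vectors supported on $U$ and $U^c$ respectively. The comparison quantity in \eqref{eq:gordon} is at least $-\Gamma-\Psi_\beta$. Concentration with $x=2\sqrt{u\log(en/u)}$ and a union bound over $U$ prove \eqref{eq:G1}.

For \eqref{eq:G2}, take an integer $1\le j\le\sqrt p$ and define $\beta_j\le\beta_0$ by $S(\beta_j)=j$. Apply \eqref{eq:gordon}, with $X^\top$ in place of $X$, to
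\[
\min_{\|\nu\|=1}\ \max_{\|z\|=1}\ \big\{\ip{z}{X^\top\nu}-\beta_j\|z\|_1+\sqrt n\|\nu_{U^c}\|\big\}.
\]
The comparison quantity is at least $\Psi_{\beta_j}-\beta_j-\Gamma$. Hence, with probability at least $1-1/n$, the displayed value is at least $j-C\sqrt{u\log p}$ for all $j$ and $U$. Given $\nu$, take $j=\lfloor S(\|X^\top\nu\|_\infty)\rfloor$. The case $j=0$ is trivial. Otherwise $\|X^\top\nu\|_\infty\le\beta_j$, so the inner maximum is at most $\sqrt n\|\nu_{U^c}\|$.
\end{proof}

With $\beta=\beta_0$ and $\omega=\omega_u+1$, inequality \eqref{eq:G1} gives bounds of the usual restricted eigenvalue type \citep{RWY}:
\begin{equation}\label{eq:RE}
\|X_Ud\|\le\beta_0\|d\|_1+\omega\|d\|,\qquad \|X_{U^c}d\|\ge(\sqrt n-\omega)\|d\|-\beta_0\|d\|_1 .
\end{equation}

The sharp results need a different $\beta$. Assume (C-$p$), put $s=S/\sqrt n$, and let
\[
Y=\min_{\beta:\,s(\beta)<1}\ \frac{\beta}{\sqrt{1-s(\beta)^2}} .
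\]
The minimum is attained at an interior point $\alpha$, and $\alpha\to\infty$ because $p/n\to\infty$. Write $b=s(\alpha)$ and $a=\sqrt{1-b^2}$, so that $\alpha=aY$. The first-order condition is $a^2=\alpha(p/n)\,\E(|Z|-\alpha)_+$. With $\phi$ the standard normal density, we have $\E(|Z|-\alpha)_+\sim2\phi(\alpha)/\alpha^2$ and $\E(|Z|-\alpha)_+^2\sim4\phi(\alpha)/\alpha^3$. Therefore $b^2/a^2\sim2/\alpha^2$ and $2(p/n)\phi(\alpha)/\alpha\to1$, which give
\begin{equation}\label{eq:Y}
Y\sim\sqrt{2\log(p/n)},\qquad a\to1,\qquad bY\to\sqrt2 .
\end{equation}

Part (i) of the next lemma is a sharp form of the $\ell_1$ quotient property \citep{Woj}. The constant in part (ii) agrees with the result of \citet{WDY} for interpolation of Gaussian noise, which also rests on Gordon's theorem. We need a version that is uniform over subsets and over near-interpolants.

\begin{lemma}\label{lem:geom}
Assume \textnormal{(C-$X$)} and \textnormal{(C-$p$)}, and let $u/n$ be negligible. W.h.p.\ the following hold uniformly over $|U|\le u$.
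\begin{enumerate}
\item[(i)] Every $\nu\in\R^n$ satisfies
\[
Y\|\nu\|\le(1+o(1))\|X^\top\nu\|_\infty,\qquad Y\|\nu_U\|\le(1+\zeta)\|X^\top\nu\|_\infty .
\]
Every $z\in\R^n$ equals $Xd$ for some $d$ with $\|d\|_1\le(1+o(1))\|z\|/Y$. If $z$ is supported on $U$, this $o(1)$ is negligible.
\item[(ii)] Fix any negligible $\zeta$. If $\ell>0$ and $d$ satisfy
\[
\|d\|_1\le(1+\zeta)\ell,\qquad \|X_{U^c}d\|\le\zeta\ell,\qquad \|X_Ud\|\ge(1-\zeta)Y\ell,
\]
then $\|d\|=(1+o(1))\sqrt{2/n}\,\ell$ and $\|X_Ud\|=(1+o(1))Y\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|\nu\|=1$ and $\beta=\|X^\top\nu\|_\infty$. By \eqref{eq:G2}, $s(\beta)\le\|\nu_{U^c}\|+\zeta\le2$. The tail estimate above then forces $\beta\ge(1-o(1))Y$. The definition of $Y$ also gives
\[
\beta^2\ge Y^2\big(1-s(\beta)^2\big)\ge Y^2\|\nu_U\|^2-\zeta Y^2\ge Y^2\|\nu_U\|^2-\zeta\beta^2 .
\]
The claims about $z$ follow from the duality $\min\{\|d\|_1:Xd=z\}=\max\{\ip z\nu:\|X^\top\nu\|_\infty\le1\}$.

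(ii) Put $x=\sqrt n\|d\|/\ell$. Inequality \eqref{eq:G1} with $\beta=\alpha$ gives
\[
\sqrt{Y^2+x^2}-(aY+bx)\le\zeta(Y+x).
\]
Multiply by $\sqrt{Y^2+x^2}+aY+bx\le2(Y+x)$. Since $a^2+b^2=1$, we obtain
\[
(ax-bY)^2\le\zeta(Y+x)^2 .
\]
By \eqref{eq:Y} and $Y=n^{o(1)}$, this forces $x\to\sqrt2$. Using \eqref{eq:G1} again, $\|X_Ud\|/\ell\le(1+\zeta)\alpha+(b+\zeta)x=(1+o(1))Y$.
\end{proof}

The last lemma is used only for Theorem~\ref{thm:adapt}. It plays the role of a leave-one-out identity, as in \citet{EK}, but holds uniformly over the responses.

\begin{lemma}\label{lem:steer}
Let $A\in\R^{u\times p}$ have i.i.d.\ $N(0,1)$ entries, where $1\le u\le n$ and $n$ is large. Let $\Phi:\R^p\to\R$ be a fixed convex function that is $1$-Lipschitz for $\|\cdot\|$ and $n$-Lipschitz for $\|\cdot\|_\infty$. Outside an event of probability at most $n^{-3u}$, the following holds whenever $\max_{ij}|A_{ij}|\le n$. For all $f\in\R^u$ with $1\le\|f\|\le n^4$ and all $v\in\partial\Phi(A^\top f)$, the component of $Av$ orthogonal to $f$ has length at most $C\sqrt{u\log n}$.
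\end{lemma}

\begin{proof}
We begin with an observation of \citet{Sch}. If $\|f\|=\|f'\|$, then $A^\top(f+f')$ and $A^\top(f-f')$ are independent. Given the former, $\Phi(A^\top f)$ and $\Phi(A^\top f')$ have the same mean, and each is a $\frac12\|f-f'\|$-Lipschitz function of a standard Gaussian vector. Thus
\[
\mathbb P\big\{\Phi(A^\top f')-\Phi(A^\top f)>x\|f-f'\|\big\}\le2e^{-x^2/2}.
\]
The set of pairs with $\|f\|=\|f'\|\le n^4$ contains an $n^{-10}$-net of size at most $n^{30u}$. Take a union bound over this net with $x=C\sqrt{u\log n}$. When $\max|A_{ij}|\le n$, the map $f\mapsto\Phi(A^\top f)$ is $n^3$-Lipschitz. Hence all such pairs satisfy
\[
\Phi(A^\top f')-\Phi(A^\top f)\le x\|f-f'\|+n^{-6}.
\]
Now let $e\perp f$ be a unit vector, let $\kappa=n^{-4}$, and put $f'=(1-\kappa^2/\|f\|^2)^{1/2}f+\kappa e$. Then $\|f'\|=\|f\|$ and $\|f'-f-\kappa e\|\le\kappa^2$. Also $\|v\|_1\le n$, so $\|Av\|\le n^3$. The subgradient inequality gives
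\[
\kappa\ip{Av}{e}-n^3\kappa^2\le\ip{Av}{f'-f}\le2x\kappa+n^{-6}.
\]
Therefore $\ip{Av}{e}\le2x+1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}

Fix a set $H\ni1$ of size $h$. Let $\theta_H$ be the penalized least squares fit to $H$, taking the one of least Euclidean norm if there are several, and let $r=y-X\theta_H$. By optimality, $X_H^\top r_H$ has dual norm at most $h\lambda$. Since $X_H$ almost surely has full row rank, $\|r_H\|\le K$ for a finite $K=K(X_H)$ that does not depend on $M$. It follows that
\[
\ip{x_1}{\theta_H-\theta^*}=M+\xi_1-r_1\to\infty,
\]
so $\|\theta_H-\theta^*\|\to\infty$ almost surely. Given the samples in $H$, each $r_i$ with $i\notin H$ is centered Gaussian with variance $\sigma^2+\|\Sigma^{1/2}(\theta_H-\theta^*)\|^2$. Hence $|r_i|>K$ with probability tending to one. A union bound over the finitely many pairs $(H,i)$ completes the proof. \qed

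\section{Proofs of the Guarantees}

Consider a local minimum $(\tth,w)$. Let $B$ be a set of size $m$ containing the support of $\delta$, and let $G=B^c$. Put
\[
\Delta=\tth-\theta^*,\qquad \ell=\|\Delta\|_1,\qquad r=y-X\tth,\qquad f_i=w_ir_i .
\]
We may assume $\rho>0$. Optimality of $\tth$ gives $X^\top f\in\mu\,\partial\|\tth\|_1$ for some $\mu\ge h\lambda$. Moreover $\mu=h\lambda$ unless $N(\Delta)=R\ge0$. Therefore
\begin{equation}\label{eq:kkt}
\|X^\top f\|_\infty\le\mu,\qquad \ip{f}{X\Delta}\ge\mu N(\Delta)\ge h\lambda N(\Delta).
\end{equation}
Let $\tau=\max\{|r_i|:w_i>0\}$ and $m_1=\sum_{i\in B}w_i$. Optimality of $w$ gives $|r_i|\ge\tau$ whenever $w_i<1$. We also have
\begin{equation}\label{eq:count}
\|f_B\|\le\sqrt{m_1}\,\tau,\qquad \sum_{i\in G}(1-w_i)=t-m+m_1\ge m_1 .
\end{equation}

Set $u=3t$, $\omega=\omega_u+1$ and $U=B\cup\{i:w_i<1/2\}$, so that $|U|\le u$. We work on the event on which \eqref{eq:RE} holds and
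\[
\|\xi\|\le2\sigma\sqrt n,\quad \|\xi\|_\infty\le2\sigma\sqrt{\log n},\quad \max_{|V|\le u}\|\xi_V\|\le\sigma\omega,\quad \|X^\top\xi\|_\infty\le4\sigma\sqrt{n\log p}.
\]
This event has probability at least $1-C/n$ and does not involve $\delta$. For $h\ge n/2$, condition (C-$\lambda$) gives
\begin{equation}\label{eq:noise}
\|\xi\|\le2\sigma\sqrt n\le\frac{h\lambda}{8\beta_0}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:linear}(a)}

The claim follows from the next lemma, because $N(\Delta)\le R$ and $h\ge n/2$.

\begin{lemma}\label{lem:basic}
Suppose that $t\le cn$ and $k\log p\le cn$. For a suitable universal $C_0$, on the above event every local minimum that is not accurate satisfies
\begin{equation}\label{eq:bad}
\|\Delta\|\le\sqrt{\frac{60\log p}{n}}\;\ell,\qquad N(\Delta)\ge\frac\ell2>\frac{h\lambda}{20\log p},\qquad \|X_B\Delta\|\le2\beta_0\ell,\qquad \|f_B\|\ge\frac{h\lambda}{8\beta_0}.
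\end{equation}
\end{lemma}

\begin{proof}
Write $\|z\|_{(u)}=\max_{|V|\le u}\|z_V\|$. By \eqref{eq:count},
\[
\|f_B\|\le\Big(\sum_{i\in G}(1-w_i)r_i^2\Big)^{1/2}\le\|\xi\|_{(u)}+\|X\Delta\|_{(u)} .
\]
Next, expand
\begin{equation}\label{eq:expand}
\ip f{X\Delta}=\ip{f_B}{X_B\Delta}+\sum_{i\in G}w_i\xi_i\ip{x_i}\Delta-\sum_{i\in G}w_i\ip{x_i}\Delta^2 .
\end{equation}
The middle term differs from $\ip\xi{X\Delta}$ by at most $\|\xi\|_{(u)}\|X\Delta\|_{(u)}$, since the missing weights lie in $[0,1]$ and sum to at most $2t$. With \eqref{eq:kkt} we get
\[
\tfrac12\|X_{U^c}\Delta\|^2+h\lambda N(\Delta)\le\|X^\top\xi\|_\infty\ell+2\|\xi\|_{(u)}\|X\Delta\|_{(u)}+\|X\Delta\|_{(u)}^2 .
\]
Choose $c$ so that $\omega\le\sqrt n/10$. By \eqref{eq:RE},
\[
\tfrac12\|X_{U^c}\Delta\|^2\ge\tfrac n5\|\Delta\|^2-\tfrac12\beta_0^2\ell^2,\qquad
\|X\Delta\|_{(u)}^2\le2\beta_0^2\ell^2+\tfrac n{50}\|\Delta\|^2 .
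\]
By (C-$\lambda$), $\|X^\top\xi\|_\infty+2\sigma\omega\beta_0\le h\lambda/8$. Combining these bounds with \eqref{eq:N} yields
\[
\tfrac n6\|\Delta\|^2+\tfrac78h\lambda\ell\le\big(2h\lambda\sqrt k+2\sigma\omega^2\big)\|\Delta\|+5\ell^2\log p .
\]
If the last term is at most $\max\{n\|\Delta\|^2/12,\ h\lambda\ell/2\}$, then $\|\Delta\|\le24(\lambda\sqrt k+\sigma\omega^2/n)$, which implies \eqref{eq:acc}.

Otherwise the first inequality of \eqref{eq:bad} holds, and $\ell>h\lambda/(10\log p)$. The second and third claims now follow from \eqref{eq:N} and \eqref{eq:RE}. For the fourth, use $\xi_iz-z^2\le(\xi_i^2-z^2)/2$ in \eqref{eq:expand} to get
\begin{equation}\label{eq:energy}
\mu N(\Delta)+\tfrac14\|X_{U^c}\Delta\|^2\le\|f_B\|\,\|X_B\Delta\|+\tfrac12\|\xi\|^2 .
\end{equation}
By \eqref{eq:noise} and the lower bound on $\ell$, we have $\|\xi\|^2\le h\lambda\ell/2$. Hence $2\beta_0\ell\|f_B\|\ge h\lambda\ell/4$.
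\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sharp}(a), Theorem~\ref{thm:adapt} and Corollary~\ref{cor:dense}}

We now assume all four conditions. The next lemma bounds the residuals of the retained outliers by the $\ell_2$ error alone, without the $\ell_1$ term in \eqref{eq:RE}. This is what permits the larger radius.

\begin{lemma}\label{lem:force}
Consider the inequality
\begin{equation}\label{eq:force}
\|f_B\|\le\sqrt m\,\big(2\sigma\sqrt{\log n}+Q\|\Delta\|\big).
\end{equation}
\begin{enumerate}
\item[(a)] For deterministic $\delta$, w.h.p.\ it holds for every binary local minimum, with $Q=(1+o(1))\sqrt{2\log(n/t)}$.
\item[(b)] If $R\le R_\star$, w.h.p.\ it holds for every $\delta$ with $\|\delta\|_0\le m$ and every local minimum that is not accurate, with $Q=C\sqrt{\log n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a retained set $H$ and let $j=|H\cap B|$. We may assume $j\ge1$. The set $T=G\setminus H$ has size $t_j=t-m+j\ge tj/m\ge j$. Let $\Delta_H$ be the error of the constrained Lasso on $H$. It is independent of $X_T$, so
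\[
\mathbb P\Big\{\min_{i\in T}|\ip{x_i}{\Delta_H}|>q_j\|\Delta_H\|\Big\}\le e^{-t_jq_j^2/2}
\]
for any $q_j>0$. The number of sets $H$ with this value of $j$ is at most
\[
(en/t_j)^{t_j}(em/j)^j\le\exp\Big(t_j\big[\log(n/t)+2\log(em/j)\big]\Big).
\]
Choose $q_j^2/2=\log(n/t)+2\log(em/j)+\sqrt{\log n}$. The total failure probability is then at most $\sum_{j\ge1}e^{-j\sqrt{\log n}}=o(1)$. Outside the failure event, $\tau\le\|\xi\|_\infty+q_j\|\Delta\|$. Since $j\log(em/j)\le m$ and $\log(n/t)\ge\gamma\log n$, we have $jq_j^2\le(2+o(1))m\log(n/t)$. Now apply \eqref{eq:count} with $m_1=j$.

(b) Rescale so that $\lambda=1$, and assume $\max|X_{ij}|\le n$, which holds w.h.p. The vector $\tth$ solves the Lasso with design $X$, response $X\tth+f$ and unnormalized penalty $\mu$. Hence $\|\tth\|_0\le n$ and $\ell\le\sqrt{2n}\|\Delta\|$. By \eqref{eq:bad} and $R\le R_\star$, for large $n$,
\[
1\le\|\Delta\|\le\ell\le n^2,\qquad \|f_B\|\ge1 .
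\]
Let $T=\{i\in G:w_i<1\}$ and $V=B\cup T$. By \eqref{eq:count}, $|T|\ge m_1>0$. Any $i\in T$ gives $\tau\le|r_i|\le2n^3$, so $1\le\|f_V\|\le n^4$.

Let $D$ be the power of two with $\|\Delta\|\le D<2\|\Delta\|$, and define
\[
\Phi_{V,D}(x)=\frac1D\max_d\Big\{\ip xd-\tfrac12\|\xi_{V^c}-X_{V^c}d\|^2-hN(d)\ :\ N(d)\le R,\ \|d\|\le D,\ \|d\|_1\le nD\Big\}.
\]
For fixed $V$ and $D$, this function does not involve $\delta$ and is independent of $X_V$. It has the convexity and Lipschitz properties required in Lemma~\ref{lem:steer}. There are at most $n^j$ sets $V$ of size $j$, and $O(\log n)$ values of $D$. So w.h.p.\ the conclusion of that lemma holds for all of them, with $A=X_V$.

Outside $V$ we have $w_i=1$ and $\delta_i=0$. The optimality condition for $\tth$ therefore shows that $\Delta$ attains the maximum at $x=X_V^\top f_V$. Thus $\Delta/D\in\partial\Phi_{V,D}(X_V^\top f_V)$, and
\[
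X_V\Delta=\kappa f_V+z,\qquad z\perp f_V,\qquad \|z\|\le C\sqrt{|V|\log n}\,\|\Delta\| .
\]
The scalar $\kappa$ is non-negative, because \eqref{eq:kkt}, \eqref{eq:noise} and \eqref{eq:bad} give
\[
\kappa\|f_V\|^2=\ip f{X\Delta}-\ip{\xi_{V^c}-X_{V^c}\Delta}{X_{V^c}\Delta}\ge hN(\Delta)-\tfrac14\|\xi\|^2\ge0 .
\]
For $i\in T$ we have $(1+\kappa w_i)r_i=\xi_i-z_i$, and so $\tau\le|r_i|\le|\xi_i|+|z_i|$. Consequently $\tau\le\|\xi\|_\infty+\|z\|/\sqrt{|T|}$. Since $m_1\le\min\{m,|T|\}$, we have $m_1|V|/|T|\le2m$. The claim follows from \eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:shape}
Let $0<Q\le C\sqrt{\log n}$. W.h.p., every local minimum that is not accurate and obeys \eqref{eq:force} satisfies
\[
N(\Delta)=(1+o(1))\sqrt{n/2}\,\|\Delta\|,\qquad \|\Delta\|\ge(1-o(1))\frac{\lambda n}{YQ\sqrt m}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:noise} and \eqref{eq:bad}, $\|f_B\|\ge2\sigma\sqrt n$. The noise term in \eqref{eq:force} is therefore at most $\zeta\|f_B\|$, and
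\begin{equation}\label{eq:chain}
\frac{h\lambda}{8\beta_0}\le\|f_B\|\le(1+\zeta)Q\sqrt m\,\|\Delta\|\le\zeta\ell ,
\end{equation}
where the last step uses \eqref{eq:bad} and (C-$t$). In particular $h\lambda\le\zeta\ell$, so $\|\xi\|^2\le(h\lambda)^2\le\zeta\mu\ell$. By \eqref{eq:N} and \eqref{eq:bad}, $(1-\zeta)\ell\le N(\Delta)\le\ell$. Hence \eqref{eq:energy} becomes
\begin{equation}\label{eq:energy2}
(1-\zeta)\mu\ell+\tfrac14\|X_{U^c}\Delta\|^2\le\|f_B\|\,\|X_B\Delta\|\le\zeta\ell^2 .
\end{equation}
This shows that $\|X_{U^c}\Delta\|\le\zeta\ell$. By \eqref{eq:kkt} and Lemma~\ref{lem:geom}(i), $Y\|f_B\|\le(1+\zeta)\mu$. So \eqref{eq:energy2} also gives $\|X_U\Delta\|\ge\|X_B\Delta\|\ge(1-\zeta)Y\ell$.

Lemma~\ref{lem:geom}(ii) now applies. It proves the first claim and shows that $\|X_B\Delta\|\le(1+o(1))Y\ell$. Inserting this in \eqref{eq:energy2} gives $\|f_B\|\ge(1-o(1))h\lambda/Y$. The second claim follows from \eqref{eq:chain}.
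\end{proof}

Theorem~\ref{thm:sharp}(a) follows from Lemmas~\ref{lem:force}(a) and~\ref{lem:shape} and from \eqref{eq:Y}.

For Theorem~\ref{thm:adapt}, use Lemma~\ref{lem:force}(b) instead. A local minimum that is not accurate would satisfy
\[
R\ge N(\Delta)\ge c'\sqrt{\frac{\log(n/t)}{\log n}}\;R_\star\ge c'\sqrt\gamma\,R_\star
\]
for a universal $c'>0$. This is impossible when the constant $c$ in the theorem is less than $\min\{c',1\}$.

For Corollary~\ref{cor:dense}, a binary local minimum that is not accurate has $\|\Delta\|_0\ge\ell^2/\|\Delta\|^2\ge N(\Delta)^2/\|\Delta\|^2=(1+o(1))n/2$, while $k=o(n)$. \qed

\section{Proof of Theorem~\ref{thm:sharp}(b)}

Put
\[
\ell=\Big(1-\frac1{\log n}\Big)R,\qquad D=\sqrt{2/n}\,\ell,\qquad q=\sqrt{2\log(n/t)},\qquad \delta=\frac{Y\ell}{\sqrt m}\,\mathbf 1_B .
\]
For large $n$ we have $D\ge(1+\eta/2)D_\star$. Fix disjoint sets $P,W\subset B^c$, each of size $L=\lceil n^{1-\gamma\eta/8}\rceil$. The trimmed samples will come from $P$, and $W$ is reserved for a symmetry argument. Let $H_0=(P\cup W)^c$ and $U=B\cup P\cup W$. We apply \eqref{eq:RE} and Lemma~\ref{lem:geom} with $u=|U|$, and we assume \eqref{eq:noise}.

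For each $H\supseteq H_0$, let $\theta^*+\Delta_H$ be the unconstrained minimizer of
\[
\tfrac12\|y_H-X_H\theta\|^2+h\lambda\|\theta\|_1 .
\]
Let $f^H\in\R^n$ be its residual vector on $H$, padded with zeros.

\paragraph{Step 1: All these fits are feasible and nearly equal.}
Since $\|X^\top f^H\|_\infty\le h\lambda$, Lemma~\ref{lem:geom}(i) gives
\begin{equation}\label{eq:fH}
\|f^H\|\le(1+o(1))\frac{\lambda n}Y=(1+o(1))\,q\sqrt m\,D_\star\le\zeta\ell .
\end{equation}
By \eqref{eq:noise}, also $\|\xi\|\le\zeta\ell$. On $H$ we have $X\Delta_H=\delta+\xi-f^H$.

Apply Lemma~\ref{lem:geom}(i) separately to $\delta$ and to $\xi-f^H$. This gives $d$ with $Xd=\delta+\xi-f^H$ and $\|d\|_1\le(1+\zeta)\ell$. The vectors $d$ and $\Delta_H$ have the same fitted values on $H$, so optimality implies
\[
N(\Delta_H)\le N(d)\le(1+\zeta)\ell<R .
\]
Since $U^c\subset H\setminus B$, we have $\|X_{U^c}\Delta_H\|\le\zeta\ell$. Then \eqref{eq:RE} gives $\sqrt k\|\Delta_H\|\le\zeta(\ell+\|\Delta_H\|_1)$, and \eqref{eq:N} gives $\|\Delta_H\|_1\le(1+\zeta)\ell$. Thus, for one negligible $\zeta$, every $\Delta_H$ lies in the convex set
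\[
\mathcal K=\big\{d:\ \|d\|_1\le(1+\zeta)\ell,\ \ \|X_{U^c}d\|\le\zeta\ell,\ \ \|X_Bd-\delta_B\|\le\zeta\ell\big\}.
\]
By Lemma~\ref{lem:geom}(ii), every point of $\mathcal K$ has length $(1+o(1))D$. For $d,d'\in\mathcal K$, the midpoint also lies in $\mathcal K$, so
\begin{equation}\label{eq:diam}
\|d-d'\|^2=2\|d\|^2+2\|d'\|^2-4\big\|\tfrac12(d+d')\big\|^2=o(D^2).
\end{equation}

\paragraph{Step 2: The trimmed residuals are large.}
Let $v=\Delta_{H_0}/\|\Delta_{H_0}\|$, or a fixed unit vector if $\Delta_{H_0}=0$. Let $T$ consist of the $t$ indices $i\in P$ with the largest $|\ip{x_i}v|$. From now on take $H=T^c$, so that $|H|=h$, and let $\tth=\theta^*+\Delta_H$.

The variables $\ip{x_i}v$, $i\in P$, are i.i.d.\ $N(0,1)$. The number that exceed $(1-\eta/4)q$ in absolute value is binomial, with mean at least
\[
\frac{cL}q\Big(\frac tn\Big)^{1-\eta/4}\ge\frac{c\,t\,n^{\gamma\eta/8}}q\gg t .
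\]
Hence w.h.p.\ $|\ip{x_i}v|\ge(1-\eta/4)q$ for all $i\in T$.

Condition on $\xi$, on the rows outside $P$, on all $\ip{x_i}v$ with $i\in P$, and then on the rows in $P\setminus T$. This fixes $T$ and $\Delta_H$. For $i\in T$, the component $x_i^\perp$ orthogonal to $v$ is still standard Gaussian on $v^\perp$. So w.h.p.\ $|\ip{x_i^\perp}{\Delta_H}|\le2\sqrt{\log n}\,\|\Delta_H-\Delta_{H_0}\|$ for all $i\in T$. By \eqref{eq:diam} and $q^2\ge2\gamma\log n$, this bound is $o(qD)$. We also have $\ip v{\Delta_H}=(1+o(1))D$, and w.h.p.\ $\|\xi\|_\infty=o(qD)$. Therefore
\begin{equation}\label{eq:out}
\min_{i\in T}|y_i-\ip{x_i}{\tth}|\ge\big(1-\eta/4-o(1)\big)qD\ge\big(1+\eta/8-o(1)\big)qD_\star .
\end{equation}

\paragraph{Step 3: The retained residuals are smaller.}
We use the following standard fact. If a random vector $z$ has a rotation-invariant law on a fixed subspace of dimension at least $L$, then any given coordinate exceeds $C\sqrt{\log n/L}\,\|z\|$ in absolute value with probability at most $n^{-2}$. There are three groups of retained samples.

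\emph{Samples in $H_0$.} Multiply $(X_{H_0},\xi_{H_0})$ on the left by an orthogonal matrix $O$ that fixes $\delta_{H_0}$. This preserves the law of the data. It also preserves the Lasso objective of every set containing $H_0$, and hence $v$, $T$ and $\tth$. It sends $f^H_{H_0}$ to $Of^H_{H_0}$. So the component of $f^H_{H_0}$ orthogonal to $\delta_{H_0}$ is rotation invariant. The component along $\delta_{H_0}$ has entries of size at most $\|f^H\|/\sqrt m$.

\emph{Samples in $W$.} The set $T$ does not depend on these samples. The same argument shows that $f^H_W$ is rotation invariant.

\emph{Samples in $P\setminus T$.} For a fixed $i\in P$, let $T_i$ be selected from $P\setminus\{i\}$ by the rule of Step~2, and let $H_i=T_i^c$. The set $H_i$ does not depend on the samples in $W\cup\{i\}$, and it contains them. Hence the restriction of $f^{H_i}$ to $W\cup\{i\}$ is rotation invariant. On the event $i\notin T$ we have $H_i=H$.

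A union bound over the $n$ coordinates, together with \eqref{eq:fH} and $m\log n=o(L)$, shows that w.h.p.
\[
\max_{i\in H}|y_i-\ip{x_i}{\tth}|\le\|f^H\|\Big(\frac1{\sqrt m}+C\sqrt{\frac{\log n}L}\Big)\le(1+o(1))\,qD_\star .
\]
Comparing with \eqref{eq:out}, we see that $(\tth,\mathbf 1_H)$ is a separated local minimum. It retains $B$. By Step~1 it lies strictly inside the ball and has error $(1+o(1))D=(1+o(1))\sqrt{2/n}\,R$. \qed

\section{Proof of Theorem~\ref{thm:linear}(b)}

We spend half of the corruptions on outliers aligned with one column of $X$. The rest are used to correct the few residuals that fall on the wrong side of the trimming threshold.

Fix disjoint sets $B_1$ and $T$ of sizes $m_1=\lfloor m/2\rfloor$ and $m$, and let $H=T^c$. Let $X^1$ be the first column of $X$. Let $\nu$ be the unit vector supported on $B_1$ with entries $\operatorname{sign}(X^1_i)/\sqrt{m_1}$. Put
\[
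\delta^0=YR\,\nu,\qquad y^0=X\theta^*+\xi+\delta^0,\qquad \Lambda=\frac{h\lambda}Y,\qquad \tau=\frac{3\Lambda}{\sqrt m}.
\]
By \eqref{eq:noise}, w.h.p.\ $\|\xi\|\le\Lambda$. The lower bound on $R$ gives $\Lambda^2\le\varepsilon h\lambda R/100$.

Let $\varphi(x)=\max_{|z|\le\tau}(zx-z^2/2)$ be Huber's loss. Let $\tth=\theta^*+\Delta$ be the minimizer of least Euclidean norm of
\[
\sum_{i\in H}\varphi\big(y^0_i-\ip{x_i}\theta\big)+h\lambda\|\theta\|_1 ,
\]
and let $r=y^0-X\tth$. The vector $\tth$ is independent of the samples in $T$.

\paragraph{Step 1: The fit is feasible and has large error.}
By the law of large numbers, $\ip\nu{X^1}^2/\|X^1\|^2\to\varepsilon/\pi$ in probability. Project $\delta^0$ onto $X^1$. The coefficient is at most $YR/\|X^1\|=o(R)$, and the remainder has length $(\sqrt{1-\varepsilon/\pi}+o(1))YR$. Represent the remainder by applying Lemma~\ref{lem:geom}(i) to the other $p-1$ columns. W.h.p.\ this gives $d$ with $Xd=\delta^0$ and $\|d\|_1\le(1-\varepsilon/7)R$. Comparing $\tth$ with $\theta^*+d$, we obtain
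\begin{equation}\label{eq:hub}
\sum_{i\in H}\varphi(r_i)+h\lambda N(\Delta)\le\tfrac12\Lambda^2+(1-\varepsilon/7)h\lambda R .
\end{equation}
In particular $N(\Delta)<R$.

Inequality \eqref{eq:G1} with $u=m_1$ and $\beta=\alpha$ gives $\|X_{B_1}\Delta\|\le Y\|\Delta\|_1+C\sqrt n\|\Delta\|$. Since $\|\Lambda\nu\|_\infty\le\tau$, the definition of $\varphi$ yields
\[
\sum_{i\in H}\varphi(r_i)\ge\Lambda\ip\nu r-\tfrac12\Lambda^2\ge h\lambda R-h\lambda\|\Delta\|_1-C\Lambda\sqrt n\|\Delta\|-\tfrac32\Lambda^2 .
\]
Combine this with \eqref{eq:hub} and \eqref{eq:N}, noting that $h\lambda\sqrt k\le\Lambda\sqrt n$ for large $n$. We get
\[
C\Lambda\sqrt n\,\|\Delta\|\ge\tfrac\varepsilon7h\lambda R-2\Lambda^2\ge\tfrac\varepsilon{10}h\lambda R .
\]
Thus $\|\Delta\|\ge c\,\varepsilon YR/\sqrt n$, which is the claimed error. Moreover $\tau\le C\lambda\sqrt n/(Y\sqrt\varepsilon)$. Hence $\|\Delta\|\ge4\tau$, provided the constant in the lower bound on $R$ is large enough.

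\paragraph{Step 2: Correcting the residuals.}
Let $f_i=\varphi'(r_i)$ for $i\in H$, and $f_i=0$ for $i\in T$. Then $X^\top f\in h\lambda\,\partial\|\tth\|_1$, so Lemma~\ref{lem:geom}(i) gives $\|f\|\le(1+o(1))\Lambda$. At most $\|f\|^2/\tau^2\le m/4$ indices $i\in H$ therefore have $|r_i|>\tau$. Replace their responses by $\ip{x_i}{\tth}+f_i$. Every residual in $H$ now equals $f_i$ and has size at most $\tau$. The same optimality condition shows that $\tth$ is the Lasso solution on $H$ for the new responses.

Given the samples in $H$, the residuals in $T$ are i.i.d.\ $N(0,\sigma^2+\|\Delta\|^2)$. Each lies in $[-\tau,\tau]$ with probability at most $\sqrt{2/\pi}\,\tau/\|\Delta\|<1/5$. So w.h.p.\ at most $m/4$ of them do. Change these responses so that their residuals exceed $\tau$.

In total, at most $m/2+m/4+m/4=m$ responses differ from $X\theta^*+\xi$. For the resulting data, $(\tth,\mathbf 1_H)$ is a separated local minimum with the stated properties. \qed

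\end{document}
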